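\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Optimal Cost of Label Noise in Rank Consistent Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal labels are often recorded with errors. Garg and Manwani showed that threshold models with $K$ ranks can be learned from such labels by correcting the cross entropy or the hinge loss. Their excess risk bound multiplies the Rademacher complexity by $(K-1)M$, where $M$ is the norm of the inverse noise matrix. We determine the best possible factor, up to absolute constants, for both losses and every invertible noise matrix. The lower bound holds against all learning algorithms. Under uniformly inversely decaying noise, the factor is of order $K$ for cross entropy, however large $M$ is. For the hinge loss it is $O(K+M)$, and its linear growth in $M$ cannot be avoided. We also give a convex variant of the corrected cross entropy loss whose thresholds are ordered on every sample and after every SGD step. The earlier ordering guarantees hold in expectation.
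\end{abstract}

\section{Introduction}
In ordinal regression the label is one of $K$ ordered categories, such as an age group, a product rating or a stage of a disease. A threshold model predicts it by comparing one real score with $K-1$ thresholds. The model is usually trained with a sum of $K-1$ binary losses, either hinge losses ($l_{IMC}$) \cite{chu} or cross entropy losses ($l_{CE}$) \cite{cao}. On clean data both are \emph{rank consistent}: the thresholds that minimize them are ordered. Further results on consistency and ordering are given in \cite{pedregosa,yamasaki}.

When labels are corrupted by a known noise matrix $\N$, a loss can be replaced by an unbiased estimate of it \cite{natarajan,patrini17}. Van Rooyen and Williamson \cite{vanrooyen} study this method for general corruptions. Their upper bounds use the supremum norm of the corrected loss and their lower bounds use a contraction coefficient of $\N$. The two do not match in general. For binary linear classifiers, Patrini et al.\ \cite{patrini16} observe that the logistic loss depends on the labels only through a linear term, so noise affects only the estimation of that term. Minimax bounds for the zero-one loss under instance dependent noise appear in \cite{zhu}.

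The work closest to ours is that of Garg and Manwani \cite{garg}, whose method remains a baseline for noisy ordinal data \cite{lee}. They apply the unbiased correction to $l_{CE}$ and $l_{IMC}$ and prove rank consistency in expectation over the noisy labels. Their Theorem~4 bounds the clean excess risk after $n$ noisy examples by
\begin{equation}\label{eq:old}
4(K-1)M\,\Rad+O(n^{-1/2}),\qquad M=\max_i\sum_j|\N^{-1}_{ij}|,
\end{equation}
where $\Rad$ is the Rademacher complexity of the scores. For a large model the first term dominates, so its coefficient measures the cost of the noise. The number $M$ is the cost of recovering an arbitrary function of the clean label. A threshold model needs only the functions $\min(y-1,m)$, and these can be much cheaper to recover.

\subsection*{Contributions}
\begin{enumerate}
\item We give explicit quantities $V_{CE}(\N)$ and $V_{IMC}(\N)$ that are, up to absolute constants, the optimal coefficients of the worst-case Rademacher complexity. This holds for every $K$ and every invertible $\N$ (Theorem~\ref{thm:opt}).
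\item We prove sharper bounds for empirical risk minimization (Theorem~\ref{thm:erm}). Their coefficients are optimal whenever each label is kept with probability at least $1/2$.
\item For the uniform noise model of \cite{garg}, we replace $(K-1)M$ by $O(K)$ for $l_{CE}$ and by $O(K+M)$ for $l_{IMC}$. We also treat the noise rates at which $\N$ is singular (Theorem~\ref{thm:decay}).
\item We introduce a pooled cross entropy loss that satisfies the new bound, is rank consistent on every sample, and keeps the thresholds ordered at every SGD step (Theorems~\ref{thm:rank} and~\ref{thm:sgd}).
\end{enumerate}

\section{Ordinal Regression}
Let $K\ge2$, $J=K-1$ and $[K]=\{1,\dots,K\}$. Clean examples $(\x,y)$ follow a distribution $\cD$ on $\R^p\times[K]$. A threshold model $f=(g,\bb)$ predicts the rank $1+\sum_{k=1}^J\I_{\{g(\x)+b_k>0\}}$. Fix $B\ge2$ and a class $\cG$ of functions with values in $[-B,B]$, for example neural networks. Put
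\[
\cB=\{\bb:B\ge b_1\ge\dots\ge b_J\ge-B\},\qquad \cF=\cG\times\cB .
\]
With independent uniform signs $\zeta_i$, consider $\E_\zeta\sup_{g\in\cG}\frac1n\sum_{i=1}^n\zeta_ig(\x_i)$. We write $\Rad_n(\cG)$ for its mean over i.i.d.\ inputs and $\Rad_n^*(\cG)$ for its supremum over all inputs. The letter $C$ denotes absolute constants. As usual, minima are assumed to be attained and suprema to be measurable.

\subsection{Loss Functions for Ordinal Regression}
Let $z_k(y)=\I_{\{y>k\}}$. At the score $u=g(\x)$, both losses have the form
\begin{equation}\label{eq:loss}
l(u,\bb,y)=\sum_{k=1}^J\big[\varphi(u+b_k)-z_k(y)\psi(u+b_k)\big].
\end{equation}
\begin{enumerate}
\item $l_{CE}$: here $\varphi(v)=\log(1+e^v)$ and $\psi(v)=v$. We write $\sigma=\varphi'$ for the sigmoid.
\item $l_{IMC}$: here $\varphi(v)=(1+v)_+$ and $\psi(v)=(1+v)_+-(1-v)_+$, so $\psi'(v)=1+\I_{\{|v|<1\}}$ for $v\ne\pm1$.
\end{enumerate}
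Each summand is a nonnegative, convex, $1$-Lipschitz function of $u+b_k$. The clean risk and the excess risk are
\[
R(f)=\E_\cD\, l(g(\x),\bb,y),\qquad \cE(f)=R(f)-R(f^*),\qquad f^*\in\arg\min_{\cF}R .
\]
Since $\psi$ is increasing, sorting $\bb$ in decreasing order never increases \eqref{eq:loss}. Thus $f^*$ is also optimal over $\cG\times[-B,B]^J$.

\section{Label Noise Setting in Ordinal Regression}
The learner sees i.i.d.\ pairs $(\x_i,\tilde y_i)$, $i\in[n]$, where $P(\tilde y=j\mid y=i,\x)=\N_{ij}$ and $\N$ is known. Functions on $[K]$ are column vectors and distributions are row vectors, so $(\N h)(y)=\E[h(\tilde y)\mid y]$. We write $e_j$ for the $j$th unit vector. For invertible $\N$ we use the norm
\[
\|h\|_\N=\max_{y}\ \E[h(\tilde y)^2\mid y]^{1/2},\qquad\text{which satisfies}\quad \|\N h\|_\infty\le\|h\|_\N\le\|h\|_\infty .
\]

\subsection{Label Noise Models for Ordinal Regression}
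Theorems~\ref{thm:rank}--\ref{thm:opt} do not assume a particular noise model. We illustrate them on two.
\begin{itemize}
\item \textbf{Uniformly inversely decaying noise} \cite{garg}: $\N_{ij}=\rho/|i-j|$ for $i\ne j$. We allow every $\rho\ge0$ for which the diagonal entries are nonnegative.
\item \textbf{Neighbor noise}: $\N_{ij}=\rho$ for $|i-j|=1$ and $\N_{ij}=0$ for $|i-j|>1$, with $\rho<1/4$. All diagonal entries then exceed $1/2$.
\end{itemize}

\subsection{Properties of the Noise Matrix}\label{sec:prop}
Let $H_a=\sum_{j=1}^a1/j$. Let $P_0,\dots,P_J$ be the orthogonal polynomials of the uniform distribution on $[K]$. Uniformly inversely decaying noise has the following properties.
\begin{itemize}
\item $\N P_a=\lambda_aP_a$ with $\lambda_a=1-2\rho H_a$. To see this, write $\N=\mathbf I-\rho\mathbf L$, where $(\mathbf Lh)(i)=\sum_{j\ne i}(h(i)-h(j))/|i-j|$. For $h(i)=i^a$,
\[
(\mathbf Lh)(i)=\sum_{c=0}^{a-1}i^{a-1-c}\Big(\sum_{j<i}j^c-\sum_{j>i}j^c\Big).
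\]
The bracket is a polynomial in $i$ with leading term $2i^{c+1}/(c+1)$. So $\mathbf L$ preserves the polynomials of degree at most $a$ and multiplies the coefficient of $i^a$ by $2H_a$. As $\mathbf L$ is symmetric, the claim follows. This spectrum is known from integrable particle systems \cite{frassek}, and its continuous version goes back to Tuck \cite{tuck}.
\item $M\ge1/\min_a|\lambda_a|$, because an operator norm dominates the spectral radius. The rate $\rho=1/(2H_J)$ is allowed and makes $\N$ singular. Hence $M$ is unbounded even for fixed $K$.
\item The centered rank $y-(K+1)/2$ is an eigenvector with eigenvalue $1-2\rho$, whatever the value of $M$.
\end{itemize}

\section{Robust Ordinal Regression in Presence of Label Noise}
Define the \emph{ramps} $r_m(y)=\sum_{k\le m}z_k(y)=\min(y-1,m)$ for $0\le m\le J$. A \emph{correction} is a list of functions $h_0=0,h_1,\dots,h_J$ on $[K]$, where $h_m(\tilde y)$ serves as an estimate of $r_m(y)$. With $t_k=h_k-h_{k-1}$, the corrected loss is
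\[
\tilde l(u,\bb,\tilde y)=\sum_{k=1}^J\big[\varphi(u+b_k)-t_k(\tilde y)\psi(u+b_k)\big].
\]
We measure the size and the bias of a correction by
\[
\kappa=\tfrac J2+\big\|h_J-\tfrac J2\big\|_\infty,\qquad
\Lambda=\max\big\{J,\max_m\|h_m\|_\infty\big\},\qquad
\beta=\max_m\|\N h_m-r_m\|_\infty .
\]
For invertible $\N$, the \emph{exact} correction $h_m=\N^{-1}r_m$ gives the unbiased losses $\tilde l_{CE}$ and $\tilde l_{IMC}$ of \cite{garg}. It has $\beta=0$. Since $\N^{-1}$ fixes constants and $M\ge1$, it also has $\kappa\le JM$ and $\Lambda\le JM$.

\subsection{Rank Consistency on Every Sample}
Let $\hat\mu_m=\frac1n\sum_ih_m(\tilde y_i)$, and let $\bar\mu$ be the least concave majorant of $\hat\mu$ on $\{0,\dots,J\}$. Put $\hat s_k=\hat\mu_k-\hat\mu_{k-1}$ and $\bar s_k=\bar\mu_k-\bar\mu_{k-1}$. Then $\bar s_1\ge\dots\ge\bar s_J$ is the isotonic regression of $\hat s$, and it is computed once, before training. The \emph{pooled} cross entropy loss is
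\[
\bar l_{CE}(u,\bb,\tilde y)=\sum_{k=1}^J\log(1+e^{u+b_k})-h_J(\tilde y)\,u-\sum_{k=1}^J\bar s_kb_k .
\]
With $\hat s$ in place of $\bar s$, its empirical risk would equal that of $\tilde l_{CE}$. Collecting the labels in a linear term in this way follows \cite{patrini16}.

\begin{theorem}\label{thm:rank}
The loss $\bar l_{CE}$ is convex in $(u,\bb)$. For every sample and every $g$, its empirical risk has a unique minimizer $\bb\in[-B,B]^J$, and this minimizer is ordered. If, for some $g$, the empirical risk of $\tilde l_{CE}$ has an ordered minimizer over $\bb\in\R^J$, then the two empirical risks are identical.
\end{theorem}

The proof is in Appendix~\ref{app:rank}. We show there that without pooling, the probability of two reversed thresholds can tend to $1/2$ as $n\to\infty$. For $\tilde l_{IMC}$ we impose the ordering as a constraint.

\subsection{Deep Learning Model for Robust Ordinal Regression}
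The pooled loss can be used with any network $g$. On a mini-batch $I$, projected SGD with step size $\alpha$ replaces $b_k$ by
\begin{equation}\label{eq:sgd}
b_k-\alpha\Big(\frac1{|I|}\sum_{i\in I}\sigma(g(\x_i)+b_k)-\bar s_k\Big),
\end{equation}
clipped to $[-B,B]$.

\begin{theorem}\label{thm:sgd}
If the initial thresholds are ordered and all step sizes lie in $[0,4]$, then the thresholds are ordered after every step, for all mini-batches and all updates of $g$.
\end{theorem}

The proof is in Appendix~\ref{app:rank}. Theorem~2 of \cite{garg} uses the same step sizes and orders the expected thresholds after one step.

\subsection{Generalization Bounds}
For $0<\delta<1$ let
\[
\Delta_1=\sqrt{\frac{\log(2K/\delta)}n},\qquad \Delta_2=\sqrt{\frac{K\log(nK)+\log(1/\delta)}n}.
\]

\begin{theorem}\label{thm:erm}
For every $\N$, every correction and every $\cD$, each bound below holds with probability at least $1-\delta$.
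\begin{enumerate}
\item[(a)] If $\hat f$ minimizes the empirical risk of $\bar l_{CE}$ over $\cG\times[-B,B]^J$, or that of $\tilde l_{CE}$ over $\cF$, then
\[
\cE(\hat f)\le2\kappa\,\Rad_n(\cG)+CB\Lambda\Delta_1+8B\beta .
\]
For the exact correction, $\Lambda\Delta_1$ may be replaced by $JM\sqrt{\log(2/\delta)/n}$.
\item[(b)] If $\hat f$ minimizes the empirical risk of $\tilde l_{IMC}$ over $\cF$, then
\[
\cE(\hat f)\le8\Lambda\,\Rad_n(\cG)+CB\Lambda\Delta_2+18B\beta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:erm}. The confidence term printed in \cite{garg} is the one for binary losses of unit range. In our normalization it must be multiplied by a range bound of order $BM$. With this scaling, part (a) is never weaker than \eqref{eq:old}, apart from the absolute constant in the remainder. The remainder in (b) has an additional factor $\sqrt{K\log(nK)}$, but it does not depend on $\cG$.

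\subsection{The Optimal Factor}
For invertible $\N$ define
\[
V_{CE}=\|\N^{-1}r_J\|_\N,\qquad V_{IMC}=\max_{m\in[J]}\|\N^{-1}r_m\|_\N .
\]
Then $J\le V_{CE}\le V_{IMC}\le JM$. We write $V_l$ for the quantity that belongs to the loss $l$. The following theorem is our main result.

\begin{theorem}\label{thm:opt}
Let $\N$ be any invertible noise matrix and let $l$ be $l_{CE}$ or $l_{IMC}$.
\begin{enumerate}
\item[(a)] For all $\cG$, $n$ and $\delta$ there is a learner with outputs in $\cF$ such that, for every $\cD$, with probability at least $1-\delta$,
\[
\cE(\hat f)\le C\,V_l\,\Rad_n^*(\cG)+CB\,V_{IMC}\,\Delta_2 .
\]
\item[(b)] There is $c_\N>0$ such that for all integers $1\le d\le c_\N n$ there is a class $\cG$ of $2^d$ functions with the following property. Every learner, even a randomized one that may output any real function $g$ and any $\bb\in\R^J$, satisfies for some $\cD$
\[
\E\,\cE(\hat f)\ge\frac1{400}\,V_l\,\Rad_n^*(\cG).
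\]
For $d=\lfloor c_\N n\rfloor$, the complexity $\Rad_n^*(\cG)$ stays bounded away from zero as $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Call a factor $A$ achievable if, for every $\cG$ and $n$, some learner guarantees $\E\,\cE(\hat f)\le A\,\Rad_n^*(\cG)+o(1)$, with a remainder independent of $\cG$ and $\cD$. By (a) with $\delta=1/n$ and by (b), the infimum of the achievable factors lies between $V_l/400$ and $CV_l$.

The learner in (a) places robust mean estimates along a generic chain, an idea of Bartl and Mendelson \cite{bartl}. We do not claim that it is efficient. It is not needed when all $\N_{ii}\ge1/2$, which covers the diagonal dominance condition of \cite{garg}. In that case $\|h\|_\infty\le\sqrt2\|h\|_\N$, so $\kappa\le(1+\sqrt2)V_{CE}$ and $\Lambda\le\sqrt2V_{IMC}$. The estimators of Theorem~\ref{thm:erm} then attain the optimal factor up to a constant.

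\subsection{Bounds for Inversely Decaying Noise}

\begin{theorem}\label{thm:decay}
Let $K\ge5$ and let the noise be uniformly inversely decaying.
\begin{enumerate}
\item[(a)] If $\N$ is invertible, the exact correction satisfies
\[
J\le V_{CE}\le\kappa=\frac{1-\rho}{1-2\rho}\,J\le2J,\qquad
\frac{M}{4K^{3/2}}\le V_{IMC}\le\Lambda\le C(K+M).
\]
\item[(b)] Whether or not $\N$ is invertible, there is a correction with the same $\kappa$, with $\Lambda\le CK$ and with $\beta\le91$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:decay}. With Theorem~\ref{thm:erm}, part (a) gives
\begin{align*}
\cE(\hat f)&\le4(K-1)\,\Rad_n(\cG)+CB(K+M)\Delta_1&&\text{for }l_{CE},\\
\cE(\hat f)&\le C(K+M)\big(\Rad_n(\cG)+B\Delta_2\big)&&\text{for }l_{IMC}.
\end{align*}
Part (b) removes $M$ altogether in exchange for a bias. For both losses, the excess risk per threshold is then at most $C(\Rad_n(\cG)+B\Delta_2+B/K)$ at every allowed noise rate.

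\section{Discussion}
\paragraph{Example 1.} The experiments of \cite{garg} use inversely decaying noise with $\rho=0.15$. This rate is allowed for $K\le31$. For $16\le K\le31$ the matrix is invertible and has the eigenvalue $1-0.3H_{15}=0.00453\ldots$, so $M>220$. The coefficient in \eqref{eq:old} then exceeds $880(K-1)$. The coefficient in Theorem~\ref{thm:erm}(a) is below $2.43(K-1)$.

\paragraph{Example 2.} The gain can also be large under diagonal dominance. For neighbor noise, the smallest eigenvalue is $1-4\rho\cos^2(\pi/2K)$. So $JM$ is at least of order $K^3$ when $\rho$ is close to $1/4$. On the other hand, for every $h$ and $j$,
\[
4h^{\top}\N h\ge2h(1)^2+\sum_{i<K}\big(h(i)+h(i+1)\big)^2\ge h(j)^2/K .
\]
Thus $\N^{-1}$ is positive definite with diagonal entries at most $4K$, and all its entries lie in $[-4K,4K]$. Since $(\mathbf I-\N)r_m=\rho(e_{m+1}-e_1)$, we get $\|\N^{-1}r_m-r_m\|_\infty\le2K$ and $\Lambda\le3K$. For both losses the factor drops from order $K^3$ to order $K$.

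\paragraph{Comparison of the two losses.} Fix $K\ge5$ and let the rate of inversely decaying noise approach a singular value. By Theorems~\ref{thm:opt} and~\ref{thm:decay}, the optimal factor stays bounded for $l_{CE}$ and grows in proportion to $M$ for $l_{IMC}$. The reason is that the derivative of $l_{CE}$ in the score depends on the label only through $r_J(y)=y-1$. The derivative of $l_{IMC}$ can involve any ramp.

\section{Conclusions and Future Work}
We determined, up to absolute constants, how much label noise multiplies the complexity term for the two standard threshold losses. We also made rank consistency of the corrected cross entropy loss hold on every sample. Our lower bound concerns the worst class, and we do not claim that the remainders are optimal. It remains open whether an efficient learner attains $V_l$ for every $\N$, and whether the corrected hinge loss has a pooled version with the same guarantees.

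\appendix
\section{Proofs of Theorems~\ref{thm:rank} and~\ref{thm:sgd}}\label{app:rank}
The pooled loss is a sum of convex and linear terms, so it is convex. Fix $g$ and put $\Sigma(v)=\frac1n\sum_i\sigma(g(\x_i)+v)$. This function increases strictly from $0$ to $1$. Both empirical risks are separable in $\bb$. Their derivatives in $b_k$ are $\Sigma(b_k)-\bar s_k$ and $\Sigma(b_k)-\hat s_k$. So the pooled risk has a unique minimizer $b_k\in[-B,B]$, given by the same nondecreasing function of $\bar s_k$ for every $k$. As $\bar s$ is ordered, so is $\bb$.

If the unpooled risk has an ordered minimizer in $\R^J$, then $\hat s_k=\Sigma(b_k)$ is nonincreasing in $k$. Hence $\hat\mu$ is concave and $\bar s=\hat s$. This proves Theorem~\ref{thm:rank}.

Since $\sigma'\le1/4$ and $0\le\alpha\le4$, the expression \eqref{eq:sgd} is nondecreasing in $b_k$ and in $\bar s_k$. Clipping is also nondecreasing. Theorem~\ref{thm:sgd} follows by induction on the steps.\qed

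\paragraph{Why pooling is needed.} Let $\N$ be invertible with positive entries, and use the exact correction. Suppose that $P(y=k+1)=0$ and $0<P(y>k)<1$ for some $k<J$. Then $\hat s_k-\hat s_{k+1}$ is the sample mean of $(\N^{-1}e_{k+1})(\tilde y)$, which has mean zero and positive variance. By the central limit theorem, the event $0<\hat s_k<\hat s_{k+1}<1$ has probability tending to $1/2$. On this event the unconstrained minimizers satisfy $b_k=\Sigma^{-1}(\hat s_k)<\Sigma^{-1}(\hat s_{k+1})=b_{k+1}$ for every $g$.

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}
We write $\hat\E$ for the sample mean. We use the inequalities of Hoeffding and McDiarmid, and two standard facts on Rademacher averages \cite{blm}. By symmetrization, $\E\sup_F(\E-\hat\E)F$ is at most twice the Rademacher average of the class. By contraction, applying an $L$-Lipschitz map to each coordinate multiplies a Rademacher average by at most $L$. The maps may differ between coordinates.

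We also use summation by parts. Let $a\ge a_1\ge\dots\ge a_J\ge-a$, and let $c_0=0,c_1,\dots,c_J$ lie in a normed space. Then
\begin{equation}\label{eq:abel}
\Big\|\sum_k(c_k-c_{k-1})a_k\Big\|=\Big\|c_Ja_J+\sum_{m<J}c_m(a_m-a_{m+1})\Big\|\le3a\max_m\|c_m\| .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_\N$, and let $A=\max\{J,\max_m\|h_m\|\}$. For $\bb\in\cB$ and $|u|\le B$,
\[
\|\tilde l(u,\bb,\cdot)\|\le12BA,\qquad \|\N\tilde l(u,\bb,\cdot)-l(u,\bb,\cdot)\|_\infty\le9B\beta .
\]
In the norm $\|\cdot\|$, the map $u\mapsto\tilde l(u,\bb,\cdot)$ is Lipschitz with constant $J+\|h_J\|$ for $l_{CE}$ and with constant $4A$ for $l_{IMC}$.
\end{lemma}
\begin{proof}
Both $|\varphi|$ and $|\psi|$ are at most $3B$ on $[-2B,2B]$, and $\psi(u+b_k)$ is nonincreasing in $k$. Apply \eqref{eq:abel} with $c_m=h_m$ for the first bound and with $c_m=\N h_m-r_m$ for the second.

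For $l_{CE}$ we have $\partial_u\tilde l=\sum_k\sigma(u+b_k)-h_J$. For $l_{IMC}$, the ordering of $\bb$ makes $\{k:|u+b_k|<1\}$ an interval $\{m+1,\dots,m'\}$, possibly empty, that does not depend on $\tilde y$. Hence, for all but finitely many $u$,
\[
\partial_u\tilde l=\sum_k\varphi'(u+b_k)-h_J-(h_{m'}-h_m).
\]
Now use $0\le\varphi'\le1$ and integrate in $u$.
\end{proof}

\subsection{Cross entropy loss}
Consider the pooled loss, with empirical risk $\bar R$. Its minimizer lies in $\cF$ by Theorem~\ref{thm:rank}. Put
\[
s_k=P(y>k),\qquad \mu_m=\sum_{k\le m}s_k,\qquad F_f(\x,\tilde y)=\sum_k\varphi(g(\x)+b_k)-h_J(\tilde y)g(\x).
\]
For every $f\in\cF$,
\[
R(f)-\bar R(f)=(\E-\hat\E)F_f+\E\big[(\N h_J-r_J)(y)\,g(\x)\big]+\sum_k(\bar s_k-s_k)b_k .
\]
Let $\eta=\max_m|\hat\mu_m-\mu_m|$. The sequence $\mu+\eta$ is a concave majorant of $\hat\mu$, so $\mu-\eta\le\hat\mu\le\bar\mu\le\mu+\eta$. This is Marshall's lemma \cite{marshall}. Since $\bar\mu_0=\mu_0=0$, \eqref{eq:abel} bounds the last sum by $3B\eta$ in absolute value. From $\bar R(\hat f)\le\bar R(f^*)$ we get
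\begin{equation}\label{eq:split}
\cE(\hat f)\le Z+2B\beta+6B\eta,\qquad Z=\sup_{f\in\cF}(\E-\hat\E)(F_f-F_{f^*}).
\end{equation}
The same argument with $\hat\mu$ in place of $\bar\mu$ gives \eqref{eq:split} for the minimizer of $\tilde l_{CE}$ over $\cF$.

The function $\varphi_0(v)=\varphi(v)-v/2$ is $\frac12$-Lipschitz, and
\[
F_f=\sum_k\varphi_0(g+b_k)-\big(h_J-\tfrac J2\big)g+\tfrac12\sum_kb_k .
\]
The last term cancels in $\E-\hat\E$. The class $\{g+b:g\in\cG,|b|\le B\}$ has Rademacher complexity at most $\Rad_n(\cG)+B/\sqrt n$. Symmetrization and contraction, applied to each term, give
\[
\E Z\le J\big(\Rad_n(\cG)+B/\sqrt n\big)+2\big\|h_J-\tfrac J2\big\|_\infty\Rad_n(\cG)=2\kappa\,\Rad_n(\cG)+JB/\sqrt n .
\]
As $|F_f|\le4B\Lambda$, McDiarmid's inequality gives $Z\le\E Z+CB\Lambda\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta/2$. Hoeffding's inequality and a union bound give $\eta\le\beta+\Lambda\sqrt{2\log(4K/\delta)/n}$ with probability at least $1-\delta/2$. Substituting in \eqref{eq:split} proves the bound.

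For the exact correction we may instead use $\eta\le\sum_k|\hat s_k-s_k|$. Here $\|t_k\|_\infty\le M$, so this sum has mean at most $JM/\sqrt n$ and bounded differences $2JM/n$. McDiarmid's inequality and $\Lambda\le JM$ give the second form of the remainder.

\subsection{Hinge loss}
Let $\cB_0$ consist of the vectors of $\cB$ with coordinates in $-B+\frac{2B}{nJ}\mathbb Z$. Then $|\cB_0|\le(nK)^K$. Rounding down maps $\cB$ to $\cB_0$ and moves each vector by at most $2B/n$ in the $\ell_1$ norm. The loss $\tilde l$ is $5\Lambda$-Lipschitz in each $b_k$, so rounding changes it by at most $10B\Lambda/n$.

For fixed $\bb\in\cB_0$, Lemma~\ref{lem:basic}, symmetrization and contraction give $\E\sup_g(\E-\hat\E)\tilde l\le8\Lambda\Rad_n(\cG)$. Also $|\tilde l|\le12B\Lambda$. By McDiarmid's inequality and a union bound over $\cB_0$, with probability at least $1-\delta/2$,
\[
\sup_{\cF}(\E-\hat\E)\tilde l\le8\Lambda\Rad_n(\cG)+CB\Lambda\Delta_2 .
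\]
At $f^*$, Hoeffding's inequality gives $(\hat\E-\E)\tilde l\le CB\Lambda\Delta_2$ with probability at least $1-\delta/2$. Finally, $|\E\tilde l-R|\le9B\beta$ on $\cF$ by Lemma~\ref{lem:basic}. Applying these bounds at $\hat f$ and $f^*$ proves (b).\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\subsection{Upper bound}
For finite $T\subset\R^n$ let $w(T)=\E\max_{a\in T}\langle G,a\rangle$, where $G$ is a standard Gaussian vector. Talagrand's majorizing measure theorem \cite{talagrand} states that there are sets $T_j\subseteq T$ with $|T_j|\le2^{2^j}$ and
\begin{equation}\label{eq:mm}
\max_{a\in T}\sum_{j\ge0}2^{j/2}\|a-a^{(j)}\|_2\le Cw(T),
\end{equation}
where $a^{(j)}$ is a nearest point to $a$ in $T_j$. We may take $T_j=T$ for large $j$. We need two elementary lemmas.

\begin{lemma}\label{lem:width}
If $T\subseteq\{(g(\x_i))_{i\le n}:g\in\cG\}$ is finite, then $w(T)\le2\sqrt2\,n\,\Rad_n^*(\cG)$.
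\end{lemma}
\begin{proof}
Let $c_i\ge0$ with $\sum_ic_i^2=n$. Let $Y_i$ be independent sums of $\lceil c_i^2\rceil$ uniform signs. Khintchine's inequality gives $\E|Y_i|\ge c_i/\sqrt2$. By contraction and Jensen's inequality,
\[
\E\max_{a\in T}\sum_i\zeta_ic_ia_i\le\sqrt2\,\E\max_{a\in T}\sum_i\zeta_i(\E|Y_i|)a_i\le\sqrt2\,\E\max_{a\in T}\sum_iY_ia_i .
\]
The last expectation is an unnormalized Rademacher average on at most $2n$ points, counted with repetition. Adding points does not decrease such an average. Padding to $2n$ points and splitting them into halves bounds it by $2n\Rad_n^*(\cG)$. Now condition on the $|G_i|$, take $c_i=\sqrt n|G_i|/\|G\|_2$, and use $\E\|G\|_2\le\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $v,\xi>0$ and let $W_i$ be independent with $\sum_i\E W_i^2\le v^2$. Clip each $W_i$ to $[-v/\sqrt\xi,v/\sqrt\xi]$ and let $\hat W$ be the sum. Then $|\hat W-\sum_i\E W_i|\le4v\sqrt\xi$ with probability at least $1-2e^{-\xi}$.
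\end{lemma}
\begin{proof}
Clipping changes the mean by at most $\sum_i\E W_i^2\cdot\sqrt\xi/v\le v\sqrt\xi$. With the stated probability, Bernstein's inequality gives $|\hat W-\E\hat W|\le(\sqrt2+\frac43)v\sqrt\xi$.
\end{proof}

Use the exact correction and condition on $\x_1,\dots,\x_n$. Choose a finite subset $T$ of $\{(g(\x_i))_{i\le n}:g\in\cG\}$ that is $B/n$-dense in the supremum norm, and sets $T_j$ as in \eqref{eq:mm}. These choices do not use the labels. Put
\[
Q(a,\bb)=\sum_i\E[l(a_i,\bb,y_i)\mid\x_i]=\sum_i\E[\tilde l(a_i,\bb,\tilde y_i)\mid\x_i].
\]
Let $j_0$ be the least integer with $2^{j_0}\ge K\log(nK)+\log(2/\delta)$, so $j_0\ge1$. For each $\bb$ in the grid $\cB_0$ of Appendix~\ref{app:erm}, apply Lemma~\ref{lem:clip} as follows.
\begin{itemize}
\item For $a\in T_{j_0}$, estimate $Q(a,\bb)$ from $W_i=\tilde l(a_i,\bb,\tilde y_i)$, with $v=12BV_{IMC}\sqrt n$ and $\xi=2^{j_0+2}$.
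\item For $j>j_0$, $a\in T_j$ and $a'\in T_{j-1}$, estimate $Q(a,\bb)-Q(a',\bb)$ from $W_i=\tilde l(a_i,\bb,\tilde y_i)-\tilde l(a_i',\bb,\tilde y_i)$, with $v=4V_l\|a-a'\|_2$ and $\xi=2^{j+2}$. If $a=a'$, the estimate is zero.
\end{itemize}
These values of $v$ are valid by Lemma~\ref{lem:basic}, because $\E[h(\tilde y_i)^2\mid\x_i]\le\|h\|_\N^2$ for every $h$. The probability that some estimate fails is at most
\[
\sum_{j\ge j_0}2|\cB_0|\,2^{2^{j+1}}e^{-2^{j+2}}\le\delta\sum_{j\ge1}e^{-2^j}\le\delta/2 .
\]
Define $\hat Q(a,\bb)$ by adding the estimates along the chain $a^{(j_0)},a^{(j_0+1)},\dots$, which ends at $a$. If no estimate fails, then \eqref{eq:mm} and Lemma~\ref{lem:width} give, for all $(a,\bb)\in T\times\cB_0$,
\begin{align*}
|\hat Q(a,\bb)-Q(a,\bb)|&\le CBV_{IMC}\sqrt{n2^{j_0}}+CV_l\sum_{j>j_0}2^{j/2}\|a^{(j)}-a^{(j-1)}\|_2\\
&\le Cn\big(BV_{IMC}\Delta_2+V_l\Rad_n^*(\cG)\big).
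\end{align*}
The learner minimizes $\hat Q$ over $T\times\cB_0$ and returns a corresponding element of $\cF$. Restricting to $T\times\cB_0$ raises the minimum of $Q/n$ by at most $(J+2)B/n$.

It remains to compare $Q/n$ with $R$. At $a=(g(\x_i))_i$, the quantity $Q(a,\bb)/n$ is the sample mean of $\x\mapsto\E[l(g(\x),\bb,y)\mid\x]$. This is a sum of $J$ terms, each bounded by $3B$ and $1$-Lipschitz in $g(\x)+b_k$. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\delta/2$,
\[
\sup_\cF|Q/n-R|\le2J\Rad_n(\cG)+CBJ\Delta_2 .
\]
Since $J\le V_l\le V_{IMC}$ and $\Rad_n\le\Rad_n^*$, part (a) follows.

\subsection{Lower bound: the family of distributions}
We use a hypercube of distributions, as in Assouad's method. Let $v$ be a nondecreasing function on $[K]$ with $v(1)=0<v(K)$, and let $\theta\in[\frac13,\frac23]$. Both are chosen below for each loss. Put $h=\N^{-1}v$, and let $y^*$ attain the maximum that defines $\|h\|_\N$. With $U$ uniform on $[K]$, choose
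\[
\pi=\tfrac19e_{y^*}+\tfrac19U+\big(\tfrac79-\alpha\big)e_1+\alpha e_K\qquad\text{so that}\qquad \pi v=\theta v(K).
\]
The first two terms contribute between $0$ and $\frac29v(K)$ to $\pi v$, so $\alpha\in[\theta-\frac29,\theta]$. Thus $\pi$ is a positive probability vector with $\pi_1,\pi_K,\pi_{y^*}\ge\frac19$. If $\theta=\frac12$, then $\pi_1,\pi_K\ge\frac14$.

The vector $q=\pi\N$ is positive, since no column of $\N$ vanishes. Under $q$, the function $h$ has mean $\mu=\pi v$. Let $\tau^2$ be its variance. The clean label $1$ gives $\tau^2\ge\mu^2/9$ by Jensen's inequality. The clean label $y^*$ gives $\tau^2\ge\frac19\E[(h(\tilde y)-\mu)^2\mid y^*]$. By the triangle inequality,
\begin{equation}\label{eq:tau}
\|\N^{-1}v\|_\N\le6\tau .
\end{equation}
Define the row vector $\nu$ by $(\nu\N)_j=q_j(h(j)-\mu)/\tau$. Then
\[
\sum_y\nu_y=0,\qquad \nu v=\tau,\qquad \sum_j(\nu\N)_j^2/q_j=1 .
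\]
Let $\varepsilon=\frac14\sqrt{d/n}$. Choose $c_\N\le1$ so small that $d\le c_\N n$ implies $\varepsilon\tau\le\frac1{18}$ and $\varepsilon|\nu_y|\le\pi_y/2$ for all $y$.

Take $2d+1$ distinct inputs and name them $0,\pm1,\dots,\pm d$. The input $0$ is the \emph{anchor}. The others are the \emph{test points} and have equal probabilities. For $\omega\in\{\pm1\}^d$ put $\omega_{-j}=-\omega_j$. Under $\cD_\omega$, the clean label at a test point $x$ has distribution $\pi+\varepsilon\omega_x\nu$. The probability of the anchor and its label distribution do not depend on $\omega$.

Draw $\omega$ uniformly, let $S$ be the noisy sample, and put $\bar\omega_x=\E[\omega_x\mid S]$. Compare the law of $S$ given $\omega$ with its law at $\varepsilon=0$. Since $\mathrm{KL}\le\chi^2$, the mutual information satisfies $I(\omega;S)\le n\varepsilon^2=d/16$. The coordinates $\omega_1,\dots,\omega_d$ are independent, so $\sum_jI(\omega_j;S)\le I(\omega;S)$. Pinsker's inequality gives $\E\bar\omega_j^2\le2I(\omega_j;S)$. Writing $\E_x$ for the average over test points, we obtain
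\begin{equation}\label{eq:info}
\E\,\E_x\bar\omega_x^2\le\tfrac18 .
\end{equation}
A learner's own randomness is independent of $(\omega,S)$, so we may condition on it.

The class $\cG$ consists of the functions with $g_\omega(0)=0$ and $g_\omega(x)=u_0+\gamma\omega_x$ at test points, extended by zero elsewhere. The constants $u_0$ and $\gamma>0$ are chosen below. If $n_j$ of the $n$ inputs equal $\pm j$, the Rademacher average is $\frac\gamma n\sum_j\E|\zeta_1+\dots+\zeta_{n_j}|$. The Cauchy--Schwarz inequality bounds it above. Khintchine's inequality with all $n_j\ge\lfloor n/d\rfloor$ bounds it below. Hence
\begin{equation}\label{eq:rad}
\tfrac12\gamma\sqrt{d/n}\le\Rad_n^*(\cG)\le\gamma\sqrt{d/n}.
\end{equation}

\subsection{Lower bound for $l_{CE}$}
Take $v=r_J$ and $\theta=\frac12$, and give the anchor probability zero. Put $a=\varepsilon\tau/J\le\frac1{18}$, $u_0=0$ and $\gamma=4a$. Let $s_k=\pi z_k\in[\frac14,\frac34]$ and $b_k^0=\sigma^{-1}(s_k)$. Then $\bb^0\in\cB$. Because $\E_x\omega_x=0$ and $\sum_k\nu z_k=\tau$, every $(g,\bb)$ has risk
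\begin{equation}\label{eq:cerisk}
R_\omega(g,\bb)=\E_x\sum_k\big[\varphi(g(x)+b_k)-(s_k+a\omega_x)(g(x)+b_k)\big].
\end{equation}
Let $\mathrm{Ent}(s)=\min_u(\varphi(u)-su)$ be the binary entropy, and let $R_0=\sum_k\mathrm{Ent}(s_k)$. Since $\varphi''\le\frac14$,
\[
R_\omega(g_\omega,\bb^0)\le R_0+J(\gamma^2/8-a\gamma)=R_0-2Ja^2 .
\]
Given $S$, the expected risk of the learner is \eqref{eq:cerisk} with $\bar\omega$ in place of $\omega$. It is therefore at least $\E_x\sum_k\mathrm{Ent}(s_k+a\bar\omega_x)$. For $|t|\le a$,
\[
\mathrm{Ent}(s_k+t)=\mathrm{Ent}(s_k)-tb_k^0-\mathrm{KL}(s_k+t\,\|\,s_k)\ge\mathrm{Ent}(s_k)-tb_k^0-\tfrac{16}3t^2 .
\]
The linear terms cancel because $\E_x\bar\omega_x=0$. By \eqref{eq:info}, the learner's expected risk is at least $R_0-\frac23Ja^2$. So its expected excess risk, averaged over $\omega$, is at least
\[
Ja^2=\frac{\tau\gamma}{16}\sqrt{\frac dn}\ge\frac{V_{CE}}{96}\,\Rad_n^*(\cG),
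\]
where we used \eqref{eq:tau} and \eqref{eq:rad}.

\subsection{Lower bound for $l_{IMC}$}
For $m\in[J]$ define
\[
(v_m,\ \theta,\ u_0)=
\begin{cases}
\big(r_J+r_m,\ \frac{m}{J+m},\ -1\big)&\text{if }m\ge J/2,\\[2pt]
\big(2r_J-r_m,\ \frac{J}{2J-m},\ 1\big)&\text{if }m<J/2.
\end{cases}
\]
In both cases $v_m$ and $\theta$ meet the requirements above. Choose $m$ to maximize $\|\N^{-1}v_m\|_\N$, and take $v=v_m$ and $\gamma=1$. We have $v_J=2r_J$, and each ramp $r_k$ equals $v_k-v_J/2$ or $v_J-v_k$. So \eqref{eq:tau} gives
\[
V_{IMC}\le2\|\N^{-1}v\|_\N\le12\tau .
\]
Let $b_k^0=1$ for $k\le m$ and $b_k^0=-1$ for $k>m$. Give the anchor probability $\frac34$ and the label distribution $(e_1+e_{m+1}+e_K)/3$. We modify the learner's output $(g,\bb)$ in three steps. No step depends on $\omega$ or increases any risk $R_\omega$.
\begin{enumerate}
\item Subtract $g(0)$ from $g$ and add it to every threshold. The risk is unchanged, and now $g(0)=0$.
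\item Replace $\bb$ by $\bb^0$. At the anchor, $P(y>k)$ is $\frac23$ for $k\le m$ and $\frac13$ for $k>m$. So the $k$th expected hinge loss there exceeds its value at $b_k^0$ by at least $\frac13|b_k-b_k^0|$. The replacement thus gains at least $\frac14\|\bb-\bb^0\|_1$ at the anchor. By the Lipschitz property it loses at most $\frac14\|\bb-\bb^0\|_1$ at the test points.
\item Clip $g$ to $[u_0-1,u_0+1]$ at the test points. Inside this interval, \eqref{eq:loss} gives
\[
\partial_ul(u,\bb^0,\cdot)=
\begin{cases}
\sum_{k\le m}(1-2z_k)-\sum_{k>m}z_k&\text{if }m\ge J/2,\\[2pt]
\sum_{k\le m}(1-z_k)+\sum_{k>m}(1-2z_k)&\text{if }m<J/2.
\end{cases}
\]
Both expressions equal $\theta v(K)-v$. So the conditional risk at $x$ is linear on the interval, with slope $-\varepsilon\tau\omega_x$. At each endpoint some $u+b_k^0$ equals $\pm1$, and the slope of this convex function jumps by at least
\[
\min\{P(y=1\mid x),P(y=K\mid x)\}\ge\tfrac1{18}\ge\varepsilon\tau .
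\]
Hence the conditional risk does not decrease as $u$ moves away from the interval.
\end{enumerate}
After these steps $g(x)=u_0+\hat\omega_x$ with $|\hat\omega_x|\le1$, and
\[
R_\omega(g,\bb^0)-R_\omega(g_\omega,\bb^0)=\tfrac14\varepsilon\tau\,\E_x[1-\omega_x\hat\omega_x].
\]
By \eqref{eq:info}, $\E\,\E_x\omega_x\hat\omega_x\le\E\,\E_x|\bar\omega_x|\le8^{-1/2}<\frac12$. So the expected excess risk, averaged over $\omega$, is at least
\[
\frac{\varepsilon\tau}8=\frac\tau{32}\sqrt{\frac dn}\ge\frac{V_{IMC}}{384}\,\Rad_n^*(\cG).
\]

For either loss, some $\cD_\omega$ attains at least the average. If $d=\lfloor c_\N n\rfloor$, then $\gamma$ and $d/n$ have positive limits, and \eqref{eq:rad} gives the last claim of (b).\qed

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
In this appendix $\|h\|_2^2=\frac1K\sum_ih(i)^2$, and $\Pi_D$ is the orthogonal projection onto the polynomials of degree at most $D$. We need discrete forms of two classical inequalities, of Nikolskii type and of Jackson type.

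\begin{lemma}\label{lem:nik}
If $D\ge1$ is an integer and $h$ is a polynomial of degree at most $D$, then $\|h\|_\infty\le8D\|h\|_2$.
\end{lemma}
\begin{proof}
If $8D^2\ge K$, use $\|h\|_\infty\le\sqrt K\|h\|_2$. Otherwise $\ell=J/(4D^2)\ge2$. Let $A$ be the maximum of $|h|$ on the real interval $[1,K]$. Markov's polynomial inequality gives $|h'|\le2D^2A/J$ there. So $|h|\ge A/2$ on a subinterval of length $\ell$, which contains at least $\ell/2$ integers. Hence $\|h\|_2^2\ge\ell A^2/(8K)\ge A^2/(64D^2)$.
\end{proof}

\begin{lemma}\label{lem:jack}
For $1\le D\le K$ and $m\in[J]$, we have $\|r_m-\Pi_Dr_m\|_2\le4KD^{-3/2}$.
\end{lemma}
\begin{proof}
Let $w_i=i(K-i)$, so $w_0=w_K=0$. Consider the symmetric operator
\begin{align*}
(\mathbf Ah)(i)&=w_i\big(h(i)-h(i+1)\big)+w_{i-1}\big(h(i)-h(i-1)\big)\\
&=-w_i\big(h(i+1)-2h(i)+h(i-1)\big)-(w_i-w_{i-1})\big(h(i)-h(i-1)\big).
\end{align*}
It maps $i^a$ to $a(a+1)i^a$ plus terms of lower degree. So $\mathbf AP_a=a(a+1)P_a$, and $\|h-\Pi_Dh\|_2\le D^{-2}\|\mathbf Ah\|_2$ for every $h$.

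Put $\ell=K/D\ge1$ and $h(x)=\frac1{2\ell}\int_{-\ell}^{\ell}\min(x+t-1,m)\,dt$. Then $|h-r_m|\le\ell$, and $h=r_m$ except at the at most $3\ell$ integers with $|i-m-1|<\ell$. Thus $\|h-r_m\|_2\le\sqrt3KD^{-3/2}$. The first differences of $h$ are at most $1$ in absolute value. Its second differences are at most $1/(2\ell)$ in absolute value and vanish except at $5\ell$ or fewer integers. Since $w_i\le K^2/4$ and $|w_i-w_{i-1}|\le K$,
\[
\|\mathbf Ah\|_2\le\frac{K^2}{8\ell}\sqrt{\frac{5\ell}K}+K\le2K\sqrt D .
\]
Therefore $\|r_m-\Pi_Dr_m\|_2\le\|r_m-h\|_2+\|h-\Pi_Dh\|_2\le(\sqrt3+2)KD^{-3/2}$.
\end{proof}

\paragraph{The value of $\kappa$.} Let $a_0=\lfloor J/2\rfloor\ge2$. The diagonal entry of row $a_0+1$ is $1-\rho(H_{a_0}+H_{J-a_0})\ge0$. So $2\rho H_{a_0}\le1$, and in particular $\rho\le\frac13$. By Section~\ref{sec:prop}, the function
\[
h_J=\frac J2+\frac{r_J-J/2}{1-2\rho}
\]
satisfies $\N h_J=r_J$. It gives $\kappa=J(1-\rho)/(1-2\rho)\le2J$. When $\N$ is invertible, $V_{CE}\le\|h_J\|_\infty\le\kappa$.

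\paragraph{Low degrees.} Fix $D=\lfloor J/4\rfloor$, so $D\ge\max\{1,K/8\}$. For $1\le a\le D$ we have $2a\le a_0$, and hence
\[
\lambda_a\ge1-\frac{H_a}{H_{2a}}\ge\frac1{2H_{2a}} .
\]
So there is a unique polynomial $h_m^\circ$ of degree at most $D$ with $\N h_m^\circ=\Pi_Dr_m$. Split the degrees into the block $\{0,1\}$, numbered $j=0$, and the blocks $2^{j-1}<a\le\min(2^j,D)$ for $j\ge1$. On block $j$ we have $1/\lambda_a\le2(j+2)$. The component of $r_m$ in block $j$ has $\|\cdot\|_2$ norm at most $4K2^{-3(j-1)/2}$. This follows from Lemma~\ref{lem:jack} for $j\ge1$ and from $\|r_m\|_2\le K$ for $j=0$. Applying Lemma~\ref{lem:nik} to each block gives
\[
\|h_m^\circ\|_\infty\le\sum_{j\ge0}8\cdot2^j\cdot2(j+2)\cdot4K2^{-3(j-1)/2}\le CK .
\]

\paragraph{High degrees.} By Lemma~\ref{lem:jack},
\[
\|r_m-\Pi_Dr_m\|_\infty\le\sqrt K\,\|r_m-\Pi_Dr_m\|_2\le4\cdot8^{3/2}<91 .
\]
Since $r_J$ has degree one, $h_J^\circ=h_J$. Thus the correction $(h_m^\circ)$ proves (b). If $\N$ is invertible, then
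\[
\|\N^{-1}r_m-h_m^\circ\|_\infty\le\frac{\sqrt K\,\|r_m-\Pi_Dr_m\|_2}{\min_a|\lambda_a|}\le91M .
\]
So the exact correction has $V_{IMC}\le\Lambda\le C(K+M)$.

\paragraph{The lower bound on $V_{IMC}$.} The matrix $\N$ is doubly stochastic, so $\|h\|_\N\ge\|h\|_2\ge\|h\|_\infty/\sqrt K$. Hence $\Lambda\le\sqrt KV_{IMC}$ for the exact correction. Column $y$ of $\N^{-1}$ is $t_{y-1}-t_y$, with the conventions $t_0=1$ and $t_K=0$. Its entries are at most $4\Lambda$ in absolute value. Therefore $M\le4K\Lambda\le4K^{3/2}V_{IMC}$.\qed

\begin{thebibliography}{99}

\bibitem{bartl}
D.~Bartl and S.~Mendelson.
\newblock Uniform mean estimation via generic chaining.
\newblock arXiv:2502.15116, 2025.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{cao}
W.~Cao, V.~Mirjalili, and S.~Raschka.
\newblock Rank consistent ordinal regression for neural networks with application to age estimation.
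\newblock arXiv:1901.07884, 2019.

\bibitem{chu}
W.~Chu and S.~S. Keerthi.
\newblock New approaches to support vector ordinal regression.
\newblock In {\em ICML}, 2005.

\bibitem{frassek}
R.~Frassek, C.~Giardin\`a, and J.~Kurchan.
\newblock Non-compact quantum spin chains as integrable stochastic particle processes.
\newblock {\em Journal of Statistical Physics}, 180, 2020.

\bibitem{garg}
B.~Garg and N.~Manwani.
\newblock Robust deep ordinal regression under label noise.
\newblock In {\em ACML}, PMLR 129:782--796, 2020. Theorem numbers refer to arXiv:1912.03488.

\bibitem{lee}
C.~Lee, S.-H. Lee, and C.-S. Kim.
\newblock Stochastic order learning: An approach to rank estimation using noisy data.
\newblock arXiv:2607.08103, 2026.

\bibitem{marshall}
A.~W. Marshall.
\newblock Discussion of Barlow and van Zwet's paper.
\newblock In {\em Nonparametric Techniques in Statistical Inference}. Cambridge University Press, 1970.

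\bibitem{natarajan}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari.
\newblock Learning with noisy labels.
\newblock In {\em NIPS}, 2013.

\bibitem{patrini16}
G.~Patrini, F.~Nielsen, R.~Nock, and M.~Carioni.
\newblock Loss factorization, weakly supervised learning and label noise robustness.
\newblock In {\em ICML}, 2016.

\bibitem{patrini17}
G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu.
\newblock Making deep neural networks robust to label noise: A loss correction approach.
\newblock In {\em CVPR}, 2017.

\bibitem{pedregosa}
F.~Pedregosa, F.~Bach, and A.~Gramfort.
\newblock On the consistency of ordinal regression methods.
\newblock {\em Journal of Machine Learning Research}, 18(55):1--35, 2017.

\bibitem{talagrand}
M.~Talagrand.
\newblock {\em Upper and Lower Bounds for Stochastic Processes}.
\newblock Springer, 2014.

\bibitem{tuck}
E.~O. Tuck.
\newblock Some methods for flows past blunt slender bodies.
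\newblock {\em Journal of Fluid Mechanics}, 18, 1964.

\bibitem{vanrooyen}
B.~van Rooyen and R.~C. Williamson.
\newblock A theory of learning with corrupted labels.
\newblock {\em Journal of Machine Learning Research}, 18, 2018.

\bibitem{yamasaki}
R.~Yamasaki and T.~Tanaka.
\newblock Remarks on loss function of threshold method for ordinal regression problem.
\newblock arXiv:2405.13288, 2024.

\bibitem{zhu}
Y.~Zhu, J.~Zhang, A.~Gangrade, and C.~Scott.
\newblock Label noise: Ignorance is bliss.
\newblock arXiv:2411.00079, 2024.

\end{thebibliography}
\end{document}
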